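# Monte-Carlo filtering with discrete-time observations: a Central Limit Theorem with locally minimax variance

Claude

*Autonomous unpublished manuscript*

**Summary**

Del Moral and Jacod proved a central limit theorem for a particle filter which uses the transitions of the model only through simulation. We determine the best asymptotic variance obtainable in this way, when the number of observations is fixed and the quantity to be computed is specified in advance. Our hypotheses are close to theirs and cover their three observation models. We construct a procedure with the same number of simulations, the same rate and the same bias. Its variance is explicit and never larger than theirs, and it can be smaller by a factor exponential in the number of observations. Under a bound on the weights which holds in the three models, we prove that this variance is locally asymptotically minimax among all procedures based on simulation, the neighbourhoods being defined by density ratios close to 1. For transitions without atoms, this remains true if the procedure knows that the transition is the same at every step.

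**Keywords:** Filtering, Monte-Carlo methods, Interacting particle systems, Central limit theorem, Asymptotic efficiency

**A.M.S. Classification:** 60G35, 60F05, 65C05, 62C20

## 1 Introduction

Consider an $\mathbb R^d$-valued diffusion
$$dX_t=a(X_t)dt+b(X_t)dW_t,\qquad \mathcal L(X_0)=\mu,$$
with $\mathbb R^q$-valued observations $Y_1,\dots,Y_N$. Del Moral, Jacod and Protter [8] studied three observation schemes, in each of which the observation noise is independent of $X$.

**Case A:** $Y_k=h(X_k,\varepsilon_k)$ with i.i.d. $\varepsilon_k$, and $h(x,\varepsilon_1)$ has a known density $g(x,\cdot)$.

**Case B:** $dY_t=h(X_t)dt+\sigma dW'_t$.

**Case C:** $dY_t=a'(X_t,Y_t)dt+b'(X_t,Y_t)dW'_t$.

Fix the observed values, and let $\pi_k$ be the filter at time $k$. The procedure of [8] approximates $\pi_Nf$ with $n$ particles, that is, with $nN$ simulated transitions. Del Moral and Jacod [7, Theorem 4.1] proved in an abstract setting that its error, multiplied by a suitable $\delta_n$, is asymptotically normal. The mean $M$ comes from the Euler scheme or from smoothing. The variance can be written
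$$\Gamma=\sum_{k=1}^N\pi_{k-1}(\sigma_k^2+u\,m_k^2),\qquad u=\lim\delta_n^2/n .\tag{1.1}$$
Here $m_k(x)$ and $\sigma_k^2(x)$ are the mean and the normalized variance of the contribution of one transition simulated from $x$ at step $k$; see (3.1). The terms $m_k^2$ are due to resampling.

We ask how small the variance can be made with the same $nN$ simulations. For fixed $N$, and under Hypothesis (G1) of Section 2, the answer is
$$\frac{S^2}{N},\qquad\text{where}\quad S=\sum_{k=1}^N\pi_{k-1}\sigma_k .\tag{1.2}$$
More precisely, we prove three things.

- An explicit procedure satisfies the central limit theorem with variance (1.2). It has no prior knowledge of $m_k$ or $\sigma_k$. When the transitions are simulated exactly, they need only be measurable in the starting point (Theorem 4.1).
- If the weights are $O(n/\delta_n^2)$, as in Cases A, B and C, no procedure does better in the local asymptotic minimax sense. The competitors need not be particle systems or be unbiased, and they may simulate from any points in any order (Theorem 5.1-a).
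- The state process above is time-homogeneous, so one might hope to use each simulation at several steps. If the transition has no atoms, this does not lower the local minimax variance (Theorem 5.1-b). This is so although the classical information bound for homogeneous models can be strictly smaller, and even zero.

The theorem of [7] has been followed by central limit theorems for more general algorithms [5], [10], by Berry-Esseen bounds [9], and by bounds on $\Gamma$ for large $N$ [12]. The work closest to ours is on variance reduction within a given family of algorithms. Ordered resampling removes the terms $m_k^2$, under regularity assumptions or with a suitable sorting coordinate [15], [24]. Optimal selection weights are computed in [11] and [6], and the allocation of particles over time is studied in [3]. Resampling within cells is the weighted ensemble method of Huber and Kim [19]. For this method Aristoff [1] derived the allocation proportional to the local standard deviation. Webber, Aristoff and Simpson [25] showed that an analogue of $S^2$ is the optimal variance among splitting methods for ergodic averages. So the form of (1.2), which is that of Neyman's allocation, is not new. However, these optimal rules involve unknown functions, and their optimality is relative to a family of particle schemes. To our knowledge, the three statements above are new.

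The results have the following limits. Our procedure needs $f$ and all $N$ observations before it starts. It changes neither $\delta_n$ nor $M$, and the lower bound concerns the variance only. That bound does not apply to methods which use the coefficients, the transition densities or the random inputs of the simulator, such as [20], [17] and [14]. It also does not exclude gains from known smoothness, since our neighbourhoods contain rough kernels.

Section 2 gives the setting and the procedure, which consists of a pilot run and a main run. The pilot run is studied in Section 3, the central limit theorem is proved in Section 4, and the lower bound in Section 5. Sections 6 and 7 return to diffusions.

## 2 A Monte-Carlo procedure in a general case

**1)** The state space $(E,\mathcal E)$ carries an increasing sequence of finite partitions $\mathcal P_0=\{E\},\mathcal P_1,\dots$ which generates $\mathcal E$ and separates points. When $E=\mathbb R^d$ and $j\ge1$, we take for $\mathcal P_j$ the half-open dyadic cubes of side $2^{-j}$ in $[-2^j,2^j)^d$, together with the complement of that cube.

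The filter is defined by an initial law $\mu$ and positive kernels $H_1,\dots,H_N$, which incorporate the observations:
$$\pi_0=\mu,\qquad \lambda_k=\pi_{k-1}H_k1\in(0,\infty),\qquad \pi_k=\pi_{k-1}H_k/\lambda_k .\tag{2.1}$$

As in [7], for each $n$ we are given transition probabilities $R_{n,k}(x;d\zeta)$ from $E$ into $E\times F_n$, where $F_n$ is an auxiliary space and $\zeta=(x',z)$. We are also given bounded weights $\psi_{n,k}(\zeta)\ge0$. A *call* is the simulation of one variable with law $R_{n,k}(x;\cdot)$, for some $k$ and $x$. We write $R_{n,k}\xi(x)=\int\xi(x,\zeta)R_{n,k}(x;d\zeta)$ and
$$H^n_kf(x)=\int f(x')\psi_{n,k}(\zeta)R_{n,k}(x;d\zeta),\qquad H'^n_kf(x)=\int f(x')\psi_{n,k}(\zeta)^2R_{n,k}(x;d\zeta).$$
The deterministic quantities $\pi^n_k$ and $\lambda^n_k$ are defined by (2.1) with $H^n_k$ in place of $H_k$.

**2)** We make the following assumptions. The second one is needed only for the bias.

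**Hypothesis (G1):** There are a class $\mathcal C$ of measurable functions and a sequence $\delta_n\to\infty$ such that, with $\kappa_n=n/\delta_n^2$:

a) $\mathcal C$ is an algebra containing the constants, and $\mathcal C\subset\mathbb L^1(\mu)$.

b) $1/\kappa_n\to u\in[0,\infty)$, and $\|\psi_{n,k}\|_\infty\le C\kappa_n\delta_n^{1-\gamma}$ for some $\gamma\in(0,1]$.

c) There is a sequence $\varepsilon_n\to0$ such that, for each $f\in\mathcal C$, we have $H_kf\in\mathcal C$ and there are $H'_kf$ and $L_kf\ge0$ in $\mathcal C$ with
$$|H^n_kf-H_kf|+|\kappa_n^{-1}H'^n_kf-H'_kf|\le\varepsilon_nL_kf .$$

d) Either $\pi^n_k(A)\to\pi_k(A)$ for all $k$ and all $A\in\mathcal E$; or $E=\mathbb R^d$, the functions in $\mathcal C$ are continuous, and $\pi^n_k\to\pi_k$ weakly for all $k$.

**Hypothesis (G2):** (G1) holds, and there is a subspace $\mathcal C'\subset\mathcal C$, containing the constants and stable under each $H_k$, with the following property. For every $f\in\mathcal C'$ there is $K_kf\in\mathcal C$ such that
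$$\pi^n_{k-1}\big|\delta_n(H^n_kf-H_kf)-K_kf\big|\to0 .\tag{2.2}$$

**Remark:** Conditions a)–c) follow from (H1) of [7]. When $u=0$, the first inequality of [7, (3.4)] is to be read as $|H^n_kf-H_kf|\le L_kf/\delta_n$, which is the form used in the proofs of [7] and established in its applications.

By Lemma 3.1 below, a)–c) imply that $\pi^n_k$ is well defined for large $n$, and that $\pi^n_kf\to\pi_kf$ for $f\in\mathcal C$. Hence d) is automatic if $\mathcal C$ contains all bounded measurable functions. It is also automatic if $\mathcal C$ consists of continuous functions on $\mathbb R^d$ and contains the bounded Lipschitz ones, or if $H^n_k=H_k$.

Finally, (H2) of [7] bounds the integrand in (2.2) by $\varepsilon_{n,j}L+2(1-g_j)L$, where $L,g_j\in\mathcal C$, $0\le g_j\uparrow1$ and $\lim_n\varepsilon_{n,j}=0$. Letting $n\to\infty$ and then $j\to\infty$ gives (2.2). Thus d) is our only additional assumption. $\square$

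**3)** We fix functions $f_1,\dots,f_N:E\to\mathbb R^p$ with components in $\mathcal C$, and set
$$\theta=\sum_{k=1}^N\pi_kf_k,\qquad \theta_n=\sum_{k=1}^N\pi^n_kf_k .$$
Any finite family of numbers $\pi_kf$ can be written in this way, by using one coordinate for each of them. The basic example is $\theta=\pi_Nf$ with $p=1$.

**4)** We now describe the procedure, for $n$ large. The law $\mu$ is known, in the sense that we can compute $\mu(A)$ and simulate from $\mu(\cdot\,|A)$ for each cell $A$. Set $\rho_n=\log\delta_n$. Let $\mathcal A_n$ be the last partition $\mathcal P_j$ with $j\le\rho_n$ which has at most $\rho_n$ cells.

A *batch step* at time $k$ from $x$ makes $\lceil\kappa_n\rceil$ calls to $R_{n,k}(x;\cdot)$. It returns the average $w$ of the weights $\psi_{n,k}$ of the answers. It also returns one answer $\zeta$, chosen with probability proportional to its weight (the first answer if $w=0$).

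A *fork of order* $k$ starts from $x_0$ with law $\mu$ and makes successive batch steps at times $1,\dots,k$. These return $(w_i,\zeta_i)$, and the state $x_i$ of $\zeta_i$ is the next starting point. From $x_k$ the fork then makes two conditionally independent continuations, by batch steps at times $k+1,\dots,N$. Set $W_l=\prod_{i\le l}w_i/\lambda^n_i$ for $l\le k$, and
$$\Phi=\sum_{l=k}^N\Big(\prod_{i=k+1}^l\frac{w_i}{\lambda^n_i}\Big)\big(f_l(x_l)-\pi^n_lf_l\big)$$
along the first continuation. Define $\Phi'$ in the same way along the second. For $A\in\mathcal A_n$, set
$$Z_1=1_A(x_{k-1})W_{k-1},\qquad Z_2=1_A(x_{k-1})W_k\Phi,\qquad Z_3=1_A(x_{k-1})W_k\frac{\psi_{n,k}(\zeta_k)}{\kappa_n\lambda^n_k}\langle\Phi,\Phi'\rangle .$$

• **Pilot run:** Simulate $\lceil\delta_n^2/\rho_n\rceil$ independent forks of each order $k=1,\dots,N$. Average $w_1\cdots w_l$ and $w_1\cdots w_lf_l(x_l)$ over the forks of order $N$. These averages estimate $\lambda^n_1\cdots\lambda^n_l$ and $\lambda^n_1\cdots\lambda^n_l\,\pi^n_lf_l$, and their ratios estimate $\lambda^n_l$ and $\pi^n_lf_l$. Substitute these estimates in $Z_1,Z_2,Z_3$, and let $\bar Z_i$ be the averages over the forks of order $k$. Set
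$$\hat g_{k,A}=\sqrt{\big(\bar Z_1\bar Z_3-\kappa_n^{-1}|\bar Z_2|^2\big)^+},$$
with $\hat g_{k,A}=0$ if a division by zero occurs.

• **Allocation:** Let $r'$ be $nN$ minus the number of calls of the pilot run, minus $N\,\mathrm{card}(\mathcal A_n)$. Set
$$\tilde g_{k,A}=\hat g_{k,A}+\rho_n^{-2},\qquad \hat S_n=\sum_{k,A}\tilde g_{k,A},\qquad n_{k,A}=\big\lceil r'\tilde g_{k,A}/\hat S_n\big\rceil .$$

• **Main run:** Put $\nu_0=\mu$. At step $k$, for each $A\in\mathcal A_n$ with $\nu_{k-1}(A)>0$, draw $n_{k,A}$ independent points from $\nu_{k-1}(\cdot\,|A)$. Make one call to $R_{n,k}$ from each of them, with answers $\zeta_{A,i}=(x'_{A,i},z_{A,i})$. With $\varepsilon_x$ the Dirac mass at $x$, set
$$\nu_k=\sum_A\frac{\nu_{k-1}(A)}{n_{k,A}}\sum_{i=1}^{n_{k,A}}\psi_{n,k}(\zeta_{A,i})\,\varepsilon_{x'_{A,i}} .$$

The output is $\hat\theta_n=\sum_k\nu_kf_k/\nu_k1$, or $0$ if some $\nu_k1$ vanishes. The total number of calls is at most $nN$. The pilot run uses $O(n/\rho_n)$ of them, so $r'/n\to N$.

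Estimating an optimal allocation from earlier draws is classical in stratified sampling; see [13]. The use of two conditionally independent copies to estimate a squared conditional expectation is also classical. Here it spares us the estimation of any function on $E$, which is why no smoothness is needed.

## 3 Consistency of the pilot run

We assume (G1) from now on. The letter $C$ denotes constants which do not depend on $n$ or on the cell. For a matrix, $|\cdot|$ is the trace norm.

Define by backward induction, starting from $m_{N+1}=0$,
$$\begin{gathered}\varphi_k=f_k-\pi_kf_k+m_{k+1},\qquad m_k=H_k\varphi_k/\lambda_k,\\ V_k=\lambda_k^{-2}H'_k(\varphi_k\varphi_k^*)-u\,m_km_k^*,\qquad \sigma_k=\sqrt{\operatorname{tr}V_k},\qquad S=\sum_{k=1}^N\pi_{k-1}\sigma_k .\end{gathered}\tag{3.1}$$
Define $\varphi^n_k$ and $m^n_k$ in the same way from $H^n_k,\pi^n_k,\lambda^n_k$. Then $\pi^n_k\varphi^n_k=\pi^n_{k-1}m^n_k=0$. Set
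$$\xi^n_k(\zeta)=\psi_{n,k}(\zeta)\varphi^n_k(x')/\lambda^n_k,\qquad V^n_k=\kappa_n^{-1}\big(R_{n,k}(\xi^n_k\xi^{n*}_k)-m^n_km^{n*}_k\big),\qquad\sigma^n_k=\sqrt{\operatorname{tr}V^n_k}.$$
Under $R_{n,k}(x;\cdot)$, the variable $\xi^n_k$ has mean $m^n_k(x)$ and covariance $\kappa_nV^n_k(x)$.

We call a family of functions *dominated* if their absolute values are bounded by a single element of $\mathcal C$. We write $g_n\rightsquigarrow g$ if $g\in\mathcal C$ and $|g_n-g|\le\varepsilon'_nL$ for some $L\in\mathcal C$ and some $\varepsilon'_n\to0$. Both notions apply componentwise.

**Lemma 3.1** *Under a)–c) of (G1), the following hold.*

*a) Sums, products and the operators $H^n_k$ and $\kappa_n^{-1}H'^n_k$ preserve domination.*

*b) We have $\lambda^n_k\to\lambda_k$. The numbers $\pi^n_kg_n$ are bounded if $(g_n)$ is dominated, and they tend to $\pi_kg$ if $g_n\rightsquigarrow g$.*

*c) We have $\varphi^n_k\rightsquigarrow\varphi_k$, $m^n_k\rightsquigarrow m_k$ and $V^n_k\rightsquigarrow V_k$. In particular, $V_k$ is nonnegative definite.*

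**Proof.** Claim a) follows from (G1-a,c) and the positivity of the kernels. Since $|g|\le1+g^2$, every element of $\mathcal C$ is dominated. Hence $\rightsquigarrow$ is compatible with sums and products. If $|g_n-g|\le\varepsilon'_nL$, then
$$|H^n_kg_n-H_kg|\le\varepsilon'_nH^n_kL+\varepsilon_nL_kg,$$
so $H^n_kg_n\rightsquigarrow H_kg$. Likewise $\kappa_n^{-1}H'^n_kg_n\rightsquigarrow H'_kg$. Iterating and integrating against $\mu$ gives b), because $\pi^n_k$ is proportional to $\mu H^n_1\cdots H^n_k$. Claim c) follows by backward induction. $\square$

For a finite measure $\nu$ integrating the functions in $\mathcal C$, and for $A\in\mathcal A_n$, set
$$G_{k,A}(\nu)=\kappa_n^{-1}\Big(\nu(A)\,\nu\big(1_AR_{n,k}(\xi^n_k\xi^{n*}_k)\big)-\nu(1_Am^n_k)\,\nu(1_Am^n_k)^*\Big).\tag{3.2}$$
This is $\kappa_n^{-1}\nu(A)^2$ times the covariance of $\xi^n_k$ when the starting point has law $\nu(\cdot\,|A)$. We write
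$$G_{k,A}=G_{k,A}(\pi^n_{k-1}),\qquad g_{k,A}=\sqrt{\operatorname{tr}G_{k,A}} .$$
For a nonnegative definite matrix $V$, put $\Xi(V)=V/\sqrt{\operatorname{tr}V}$, with $\Xi(0)=0$.

**Lemma 3.2** *For each $k$,*
$$\sum_{A\in\mathcal A_n}\Xi(G_{k,A})\to\pi_{k-1}\Xi(V_k),\qquad \pi^n_{k-1}\sigma^n_k\to\pi_{k-1}\sigma_k .$$
*In particular, $\sum_{k,A}g_{k,A}\to S$.*

**Proof.** Write $\pi^n$ and $\pi$ for $\pi^n_{k-1}$ and $\pi_{k-1}$. Let $E_n$ be the conditional expectation given $\mathcal A_n$ under $\pi^n$.

1) By Lemma 3.1, a dominated function has bounded moments of every order under $\pi^n$. Together with (G1-d), this gives $\pi^ng\to\pi g$ for every dominated measurable $g$ in the first alternative, and for every dominated continuous $g$ in the second. In both cases $\pi^n\Xi(V_k)\to\pi\Xi(V_k)$.

2) We claim that $\pi^n|g-E_ng|^2\to0$ for $g\in\mathcal C$. If $g_j$ is constant on the cells of $\mathcal P_j$, then $\pi^n|g-E_ng|^2\le\pi^n|g-g_j|^2$ for large $n$.

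In the first alternative the right side tends to $\pi|g-g_j|^2$, which can be made arbitrarily small by martingale convergence. In the second, take $g_j$ uniformly close to $g$ on a large dyadic cube and zero outside it. Tightness and the bound on $\pi^ng^4$ then make the right side arbitrarily small, uniformly in $n$.

3) We have
$$|\Xi(V)-\Xi(V')|\le3|V-V'|^{1/2}.\tag{3.3}$$
Indeed, suppose that $t=\operatorname{tr}V\ge t'=\operatorname{tr}V'$ and $t>0$, and put $D=|V-V'|$. Then $t-t'\le D\le2t$, and the left side is at most $D/\sqrt t+\sqrt t-\sqrt{t'}$.

4) By the decomposition of a covariance, $G_{k,A}$ equals $\pi^n(A)^2$ times the value on $A$ of
$$\tilde V=E_nV^n_k+\kappa_n^{-1}E_n\big((m^n_k-E_nm^n_k)(m^n_k-E_nm^n_k)^*\big).$$
Hence $\sum_A\Xi(G_{k,A})=\pi^n\Xi(\tilde V)$. Lemma 3.1 and step 2 give $\pi^n|\tilde V-V_k|\to0$ and $\pi^n|V^n_k-V_k|\to0$. We conclude by (3.3) and step 1, taking traces for the last two claims. $\square$

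**Proposition 3.3** *With probability tending to 1,*
$$\max_{k,A}|\hat g_{k,A}-g_{k,A}|\le\rho_n^{-2}.\tag{3.4}$$

**Proof.** 1) For a batch step at time $k$ from $x$, and for nonnegative $\xi$ and $g$, we have
$$E\big(w\,\xi(\zeta)\big)=R_{n,k}(\psi_{n,k}\xi)(x),\qquad E\big(w^2g(x')\big)\le\kappa_n^{-1}H'^n_kg(x)+H^n_k1(x)\,H^n_kg(x).\tag{3.5}$$
To obtain the inequality, condition on the batch and separate the diagonal terms of the resulting double sum.

The equality shows that the averages used to estimate $\lambda^n_l$ and $\pi^n_lf_l$ have the expectations stated in Section 2. It also shows that, given the first $k$ steps of a fork of order $k$, the variables $\Phi$ and $\Phi'$ are independent with mean $\varphi^n_k(x_k)$. Therefore
$$EZ_1=\pi^n_{k-1}(A),\qquad EZ_2=\pi^n_{k-1}(1_Am^n_k),\qquad EZ_3=\kappa_n^{-1}\pi^n_{k-1}\big(1_AR_{n,k}|\xi^n_k|^2\big),$$
and $g_{k,A}^2=EZ_1\,EZ_3-\kappa_n^{-1}|EZ_2|^2$.

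2) Each $Z_i$ is a polynomial of fixed degree in the numbers $1/\lambda^n_l$ and the components of $\pi^n_lf_l$, with coefficients observed on the fork. These coefficients have bounded expectations, by the equality in (3.5) and Lemma 3.1.

Their second moments are at most $C\delta_n^{2-2\gamma}$. To see this, bound the factor $\psi_{n,k}/\kappa_n$ by $C\delta_n^{1-\gamma}$. Then apply the inequality in (3.5) backward along each continuation, and then along the first $k$ steps. All the functions which appear are dominated, by Lemma 3.1-a. The same bounds hold for $w_1\cdots w_l$ and $w_1\cdots w_lf_l(x_l)$.

Each of the corresponding averages thus has an $\mathbb L^2$ error of at most $C\rho_n^{1/2}\delta_n^{-\gamma}$. There are $O(\rho_n)$ of them, so the largest error is $O_P(\rho_n\delta_n^{-\gamma})$. Since $\lambda^n_l\to\lambda_l>0$, we get
$$\max_{k,A}|\hat g_{k,A}^2-g_{k,A}^2|=O_P(\rho_n\delta_n^{-\gamma})=o_P(\rho_n^{-4}).$$
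It remains to use $|\hat g-g|^2\le|\hat g^2-g^2|$. $\square$

## 4 A general Central Limit Theorem

Set
$$\Gamma_{\rm opt}=\frac SN\sum_{k=1}^N\pi_{k-1}\Xi(V_k),\qquad\text{so that}\qquad\operatorname{tr}\Gamma_{\rm opt}=\frac{S^2}N .$$

**Theorem 4.1** *a) Assume (G1). Then $\delta_n(\hat\theta_n-\theta_n)$ converges in law to $\mathcal N(0,\Gamma_{\rm opt})$, and $\hat S_n\to S$ in probability.*

*b) Assume (G2), and that the components of the $f_k$ are in $\mathcal C'$. Then $\delta_n(\hat\theta_n-\theta)$ converges in law to $\mathcal N(M,\Gamma_{\rm opt})$, where*
$$M=\sum_{k=1}^N\lambda_k^{-1}\pi_{k-1}K_k\varphi_k .$$

**Remarks:** 1) In our notation, the limit in [7, Theorem 4.1] has the same mean $M$, and its covariance is $\Gamma=\sum_k\lambda_k^{-2}\pi_{k-1}H'_k(\varphi_k\varphi_k^*)$. Hence
$$\operatorname{tr}\Gamma-\operatorname{tr}\Gamma_{\rm opt}=u\sum_{k=1}^N\pi_{k-1}|m_k|^2+\sum_{k=1}^N\pi_{k-1}\Big(\big(\sigma_k-\tfrac SN\big)^2\Big).$$
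The improvement is strict unless, almost everywhere, all the $um_k$ vanish and all the $\sigma_k$ equal the same constant. When $p>1$, the comparison concerns the sum of the variances.

2) The ratio can be exponential in $N$, as in the usual splitting examples. Take $E=\{0,1\}$ and $\mu=\varepsilon_1$. Let $0$ be absorbing, and let the chain stay at $1$ with probability $1/2$. Take $\psi_k=1$ for $k<N$, $\psi_N(1)=1$, $\psi_N(0)=1/(2^N-1)$, $\delta_n=\sqrt n$ and $\theta=\pi_N(\{1\})=1/2$. Then $\pi_{k-1}\sigma_k=1/(4(1-2^{-N}))$ for every $k$, so $\Gamma_{\rm opt}\le N/4$. The last term of $\Gamma$ alone is at least $2^N/16$. $\square$

**Proof.** 1) The main run depends on the pilot run only through the numbers $\hat g_{k,A}$. By Proposition 3.3, it suffices to prove a) when these are arbitrary deterministic nonnegative numbers satisfying (3.4). Then
$$g_{k,A}\vee\rho_n^{-2}\le\tilde g_{k,A}\le g_{k,A}+2\rho_n^{-2}.$$
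There are at most $N\rho_n$ pairs $(k,A)$, so $\hat S_n\to S$ by Lemma 3.2. Moreover $r'\tilde g_{k,A}/\hat S_n\ge n/(C\rho_n^2)\to\infty$. Thus, uniformly in $(k,A)$,
$$\frac n{n_{k,A}}=(1+o(1))\frac{\hat S_n}{N\tilde g_{k,A}}\le C\rho_n^2 .\tag{4.1}$$
Since $|G_{k,A}/\tilde g_{k,A}-\Xi(G_{k,A})|\le2\rho_n^{-2}$, Lemma 3.2 gives
$$\sum_{k,A}\frac n{n_{k,A}}G_{k,A}\to\Gamma_{\rm opt}.\tag{4.2}$$

2) Set $\bar\nu_k=\nu_k/(\lambda^n_1\cdots\lambda^n_k)$. We show by induction on $k$ that, uniformly for $g$ in any dominated family,
$$E|\bar\nu_kg-\pi^n_kg|^2\le C\rho_n^2/\delta_n^2 .\tag{4.3}$$
This is trivial for $k=0$. Given the first $k-1$ steps, $\bar\nu_kg$ has mean $\bar\nu_{k-1}H^n_kg/\lambda^n_k$, to which the induction hypothesis applies. By (4.1), its conditional variance is at most
$$\sum_A\frac{\bar\nu_{k-1}(A)\,\bar\nu_{k-1}\big(1_AH'^n_k(g^2)\big)}{(\lambda^n_k)^2\,n_{k,A}}\le\frac{C\rho_n^2}{\delta_n^2}\,\bar\nu_{k-1}(1)\,\bar\nu_{k-1}\big(\kappa_n^{-1}H'^n_k(g^2)\big).$$
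The product of the last two factors has bounded expectation, by the Cauchy-Schwarz inequality and the induction hypothesis. This proves (4.3).

3) Write $\bar f_k=f_k-\pi^n_kf_k$. By (4.3), both $\bar\nu_k\bar f_k$ and $\bar\nu_k1-1$ are $O_P(\rho_n/\delta_n)$. Using $\bar f_k=\varphi^n_k-m^n_{k+1}$ and $\mu m^n_1=0$, we get
$$\delta_n(\hat\theta_n-\theta_n)=\delta_n\sum_k\bar\nu_k\bar f_k+o_P(1)=\delta_n\sum_k\big(\bar\nu_k\varphi^n_k-\bar\nu_{k-1}m^n_k\big)+o_P(1).$$
The main term is the sum, over $k$, $A$ and $i\le n_{k,A}$, of the variables
$$\frac{\delta_n}{n_{k,A}}\Big(\bar\nu_{k-1}(A)\,\xi^n_k(\zeta_{A,i})-\bar\nu_{k-1}(1_Am^n_k)\Big),$$
which are taken to be zero when $\bar\nu_{k-1}(A)=0$. Listed in the order of simulation, they are martingale increments.

The sum of their conditional covariances is $\sum_{k,A}(n/n_{k,A})G_{k,A}(\bar\nu_{k-1})$. By (3.2) and (4.3),
$$E|G_{k,A}(\bar\nu_{k-1})-G_{k,A}|\le C\rho_n/\delta_n .$$
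So this sum differs from the left side of (4.2) by $O_P(\rho_n^4/\delta_n)$, and it tends to $\Gamma_{\rm opt}$ in probability.

By (4.1) and (G1-b), the sum of their conditional third absolute moments is at most
$$C\frac{\delta_n^3\rho_n^4}{n^2}\sum_k\|\psi_{n,k}\|_\infty\,\kappa_n\,(\bar\nu_{k-1}1)^2\,\bar\nu_{k-1}\big(\kappa_n^{-1}H'^n_k|\varphi^n_k|^3\big)=O_P(\rho_n^4\delta_n^{-\gamma}),$$
which tends to $0$. These two properties are the hypotheses of the martingale central limit theorem with a constant limiting covariance ([18, Corollary 3.1], applied to each linear combination of the components). This proves a).

4) For b), it remains to show that $\delta_n(\theta_n-\theta)\to M$. Put $\mu^n_k=\mu H^n_1\cdots H^n_k/(\lambda_1\cdots\lambda_k)$. Then $\mu^n_k1\to1$ and $\pi^n_k=\mu^n_k/\mu^n_k1$. For $f\in\mathcal C'$,
$$\lambda_k(\mu^n_k-\pi_k)f=(\mu^n_{k-1}-\pi_{k-1})H_kf+\mu^n_{k-1}(H^n_kf-H_kf).$$
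By (2.2) and induction, $\delta_n(\mu^n_k-\pi_k)f$ converges to a limit $J_kf$, linear in $f$, with $J_0=0$ and
$$\lambda_kJ_kf=J_{k-1}H_kf+\pi_{k-1}K_kf .$$
Hence
$$\delta_n(\theta_n-\theta)\to\sum_kJ_k(f_k-\pi_kf_k)=\sum_k(J_k\varphi_k-J_{k-1}m_k)=M.\qquad\square$$

## 5 A lower bound for all procedures

A *procedure* $T$ uses an auxiliary random variable $U$ and makes at most $nN$ calls. The time index and the starting point of each call are measurable functions of $U$ and of the previous answers. Its output, also denoted by $T$, is a measurable function of $U$ and of all the answers. Adding idle calls, we may suppose that there are exactly $nN$.

For $0<\varepsilon<1$, let $\mathcal V_n(\varepsilon)$ be the set of families $R'=(R'_1,\dots,R'_N)$ of transition probabilities such that
$$R'_k(x;d\zeta)=q_k(x,\zeta)R_{n,k}(x;d\zeta),\qquad|q_k-1|\le\varepsilon .$$
Let $\theta_n(R')$ be the value of $\theta_n$ when the kernels are $R'$, the law $\mu$ and the weights being unchanged. When the calls are answered by $R'$, we write $E_{R'}$ for the expectation. Set
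$$\mathcal R_n(T,\varepsilon,c)=\sup_{R'\in\mathcal V_n(\varepsilon)}E_{R'}\big(\delta_n^2|T-\theta_n(R')|^2\wedge c\big).$$
The procedure may depend on $\mu$, the weights, the $f_k$, and even on the centre $(R_{n,k})$ of the neighbourhood.

**Theorem 5.1** *Assume (G1) with $\gamma=1$, that is, with $\|\psi_{n,k}\|_\infty\le C\kappa_n$.*

*a) We have*
$$\lim_{c\to\infty}\ \lim_{\varepsilon\to0}\ \liminf_n\ \inf_T\ \mathcal R_n(T,\varepsilon,c)\ \ge\ \frac{S^2}N .\tag{5.1}$$

*b) Suppose that $R_{n,1}=\dots=R_{n,N}=R_n$, and that $R_n(x;\{y\}\times F_n)=0$ for all $x,y\in E$. Then (5.1) remains true when the supremum defining $\mathcal R_n$ is restricted to families with $R'_1=\dots=R'_N$.*

*c) The procedure of Section 2 attains the bound: for every $c$,*
$$\lim_{\varepsilon\to0}\ \limsup_n\ \mathcal R_n(\hat\theta_n,\varepsilon,c)\le\frac{S^2}N .$$

**Remark:** Part a) follows the classical method of a least favourable parametric submodel. For related bounds, see [2] on adaptive experiments and [21] on finite Markov chains.

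That method cannot give b). Take $N=2$, weights equal to $1$, $\delta_n=\sqrt n$, and $R_n(x;\cdot)=\mu$ with $\mu$ non-atomic. Let $\theta=\pi_1f-\pi_2f$ with $f$ bounded. Along every homogeneous family $(1+s\,d(x,x'))\mu(dx')$, with $d$ bounded and centred in $x'$, the derivative of $\theta$ at $s=0$ vanishes. So the classical bound is $0$, whereas $S^2/N=2\operatorname{Var}_\mu f$.

To prove b), we attach a hidden random mark to each cell of a very fine partition. The marks make a homogeneous kernel behave differently at different steps. Random perturbations on fine partitions are a known way to show that information bounds may be unattainable; see Ritov and Bickel [22] and Robins and Ritov [23]. The transmission of marks from one step to the next, which gives the exact constant, is specific to the present problem. $\square$

We begin with a form of the van Trees inequality (see [16]).

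**Lemma 5.2** *For each $n$, let $P_s$, for $s\in\mathbb R^p$ with $|s|\le s_0$, have a positive density $z_s$ with respect to some probability. Suppose that $z_s$ is $C^1$ in $s$, and that $z_s$ and $\nabla z_s$ are bounded for each $n$. Let $\vartheta_n(s)\in\mathbb R^p$, and suppose that*
$$E_s|\nabla\log z_s|^2\le I\delta_n^2,\qquad|\vartheta_n(s)-\vartheta_n(0)-B_ns|\le C|s|^2,$$
*where the matrices $B_n$ have operator norm at most $b_0$ and $\liminf_n\operatorname{tr}B_n\ge S'\ge0$. Then for all estimators $T_n$ and all $K>0$,*
$$\liminf_n\ \sup_{|s|\le s_0}E_s\big(\delta_n^2|T_n-\vartheta_n(s)|^2\wedge4b_0^2K^2\big)\ge\frac{S'^2}{I+C_p/K^2},$$
*where $C_p$ depends only on $p$.*

**Proof.** Give $t=\delta_ns$ the density $w(t)$ proportional to $((1-|t|^2/K^2)^+)^2$. It satisfies $\int|\nabla w|^2/w=C_p/K^2$. Let $T'$ be the projection of $\delta_n(T_n-\vartheta_n(0))$ on the ball of radius $b_0K$, which contains $B_nt$. Uniformly for $|t|\le K$,
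$$|T'-B_nt|^2\le\big(\delta_n^2|T_n-\vartheta_n(s)|^2\wedge4b_0^2K^2\big)+o(1).$$
Under the joint law of $t$ and the data, integration by parts in $t$ gives
$$\operatorname{tr}B_n=E\big\langle T'-B_nt,\ \nabla_t\log\big(w(t)z_{t/\delta_n}\big)\big\rangle .$$
Since $E_s\nabla\log z_s=0$, the second factor has second moment at most $I+C_p/K^2$. The Cauchy-Schwarz inequality ends the proof. $\square$

**Proof of Theorem 5.1.** For a) and b) we may suppose that $S>0$. Fix $\alpha\in(0,1/2)$ such that $S'=S-(N+3)\alpha>0$. Constants may depend on $\alpha$.

1) *The directions of perturbation.* Let $D_k(x,\zeta)=\xi^n_k(\zeta)-m^n_k(x)$, so that $R_{n,k}|D_k|^2=\kappa_n(\sigma^n_k)^2$. Since $\gamma=1$, Lemma 3.1 gives $\pi^n_{k-1}R_{n,k}|D_k|^3\le C\kappa_n^2$. For a constant $K_0$, set
$$d^0_k=\frac{D_k}{\kappa_n(\sigma^n_k+\alpha)},\qquad d^1_k=d^0_k1_{\{|d^0_k|\le K_0\}},\qquad d_k=d^1_k-R_{n,k}d^1_k .$$
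For every starting point $x$ we have
$$R_{n,k}d_k=0,\qquad R_{n,k}|d_k|^2\le1/\kappa_n,\qquad|d_k|\le2K_0,\tag{5.2}$$
and
$$R_{n,k}\langle\xi^n_k,d_k\rangle=R_{n,k}\langle D_k,d^1_k\rangle\ge\sigma^n_k-\alpha-\frac{R_{n,k}|D_k|^3}{K_0\kappa_n^2\alpha^2}.$$
By Lemma 3.2, we can choose $K_0$ so that for all large $n$,
$$\sum_k\pi^n_{k-1}R_{n,k}\langle\xi^n_k,d_k\rangle\ge S-(N+2)\alpha .\tag{5.3}$$

2) *The effect on the filter.* Let $\Pi_l$ be the probability on paths $(x_0,\zeta_1,\dots,\zeta_l)$ which is proportional to
$$\mu(dx_0)\prod_{k\le l}\psi_{n,k}(\zeta_k)R_{n,k}(x_{k-1};d\zeta_k).$$
Let $\Lambda_l(s)\ge2^{-N}$, for $|s|\le s_0$, be functions of the path. Suppose that they are bounded, together with their first two derivatives in $s$, uniformly in $n$ and in the path. Suppose also that, for some $\omega\le1/2$,
$$|\Lambda_l(0)-1|+\Big|\nabla\Lambda_l(0)-\sum_{k\le l}d_k(x_{k-1},\zeta_k)\Big|\le\omega .\tag{5.4}$$
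Define
$$\vartheta_n(s)=\sum_l\frac{\Pi_l\big(\Lambda_l(s)f_l(x_l)\big)}{\Pi_l\big(\Lambda_l(s)\big)}.\tag{5.5}$$
The numbers $\Pi_l|f_l(x_l)|=\pi^n_l|f_l|$ are bounded. Hence $\vartheta_n$ has the expansion required in Lemma 5.2. By (5.2) and (5.4), the bound $b_0$ can be chosen independently of the functions $\Lambda_l$ and of $s_0$. Differentiating (5.5) at $0$ gives
$$\begin{aligned}\operatorname{tr}B_n&=\sum_{k\le l}\Pi_l\big\langle f_l(x_l)-\pi^n_lf_l,\ d_k(x_{k-1},\zeta_k)\big\rangle+O(\omega)\\&=\sum_k\pi^n_{k-1}R_{n,k}\langle\xi^n_k,d_k\rangle+O(\omega).\end{aligned}\tag{5.6}$$
For the second equality, integrate out $\zeta_{k+1},\dots,\zeta_l$ and sum over $l\ge k$; this produces $\varphi^n_k(x_k)$.

3) *Proof of a).* Take $q_k=1+\langle s,d_k\rangle$ and $s_0=(\alpha\wedge\varepsilon)/(2K_0)$. This defines $R'\in\mathcal V_n(\varepsilon)$. The vector $\theta_n(R')$ is (5.5) with $\Lambda_l=\prod_{k\le l}q_k(x_{k-1},\zeta_k)$, for which $\omega=0$.

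The density $z_s$ of the data, with respect to their law at $s=0$, is the product of the factors $q$ of the $nN$ calls. Thus $\nabla\log z_s$ is a sum of martingale increments under $P_s$. By (5.2), each has conditional second moment at most $1/(\kappa_n(1-\alpha))$, wherever the call is made. So Lemma 5.2 applies with $I=N/(1-\alpha)$. With $c=4b_0^2K^2$, which does not depend on $\varepsilon$, it gives
$$\liminf_n\ \inf_T\ \mathcal R_n(T,\varepsilon,c)\ge\frac{S'^2}{N/(1-\alpha)+C_p/K^2}.\tag{5.7}$$
Let $\varepsilon\to0$, then $K\to\infty$, then $\alpha\to0$.

4) *An experiment with marks.* We turn to b). Let $\beta\in(0,1)$ be small, and take $s_0=\beta^{N+1}$. A *mark* is a vector $v=(v_1,\dots,v_N)$ with blocks $v_k\in\mathbb R^p$. Let $\varpi(v)=2^{-pN}e^{-|v|_1}$ be the Laplace density on marks. Let $\chi(y)=\beta^{-1/2}\tanh(\beta^{1/2}y)$, applied componentwise. Set
$$\iota(s)=(\beta^{-N}s,0,\dots,0),\qquad\tau(v)=\big(0,\beta\chi(v_1),\dots,\beta\chi(v_{N-1})\big),$$
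$$e(x,v;\zeta)=1+\sum_{k=1}^N\beta^{N-k+1}\langle\chi(v_k),d_k(x,\zeta)\rangle,$$
$$L_s(x,v;\zeta,v')=e(x,v;\zeta)\,\frac{\varpi(v'-\tau(v))}{\varpi(v'-\iota(s))}.$$
By (5.2), $e(x,v;\cdot)$ has integral $1$ under $R_n(x;\cdot)$. Each component of $\chi$ is bounded by $\beta^{-1/2}$, and $\log\varpi$ is Lipschitz. Hence, with $C$ independent of $\beta$,
$$|e-1|+|L_s-1|\le C\sqrt\beta .\tag{5.8}$$
We take $\beta$ so small that this bound is at most $\alpha$.

Run the procedure against the following mechanism, in which each $\eta$ is a new independent variable with density $\varpi$.

- A point which first appears as the starting point of a call gets depth $0$ and a *root mark*. The root mark is $\iota(s)$ if the point is an atom of $\mu$, and $\iota(s)+\eta$ otherwise.
- A call from a point $x$ with mark $v$ and depth $j$ is answered by $\zeta=(x',z)$ with law $e(x,v;\zeta)R_n(x;d\zeta)$. The point $x'$ gets the mark $\tau(v)+\eta$ and the depth $j+1$.

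Points keep their marks and depths. By the assumption on $R_n$, almost surely $x'$ differs from all earlier points and from the atoms of $\mu$. So the mechanism is well defined.

Let $P_s$ be the joint law of $U$, the answers and all the variables $\eta$ (two for each call, used or not). Its density, with respect to the law under which $R_n$ answers the calls, is the product $z_s$ of the $nN$ factors $e$.

Fix the variables $\eta$. By induction on $j$, the mark of a point of depth $j<N$ depends on $s$ only through its block $j+1$. The Jacobian of that block is $\beta^{j-N}$ times a diagonal matrix whose entries are products of $j$ values of $\chi'\in(0,1]$. At depth $j\ge N$ the mark does not depend on $s$. Therefore, for a call from a point of depth $j$,
$$\nabla_se=\Delta\,d_{j+1}(x,\zeta)\quad\text{if }j<N,\qquad\nabla_se=0\quad\text{if }j\ge N,\tag{5.9}$$
where $\Delta$ is diagonal and its entries are products of $j+1$ values of $\chi'$. As in step 3, it follows that
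$$E_s|\nabla\log z_s|^2\le N\delta_n^2/(1-\alpha).$$

Next, given a path $(x_0,\zeta_1,\dots,\zeta_l)$, let $v^0$ be a root mark of $x_0$ and let $v^k=\tau(v^{k-1})+\eta^k$. Set
$$\Lambda_l(s)=E\prod_{k\le l}e(x_{k-1},v^{k-1};\zeta_k),$$
the expectation being over the marks, and define $\vartheta_n(s)$ by (5.5). For fixed $\beta$, these functions have the bounds required in step 2.

At $s=0$, each component $y$ of each $v^k$ satisfies $Ey^2\le C$. Since $0\le1-\chi'(y)\le\beta y^2$, the matrices in (5.9) satisfy $E|\Delta-\mathrm{Id}|\le C\beta$ along the path. With (5.8), this gives (5.4) with $\omega=C\sqrt\beta$. By (5.3) and (5.6), $\liminf_n\operatorname{tr}B_n\ge S'$ when $\beta$ is small. Lemma 5.2 now shows that, for $c=4b_0^2K^2$ and any procedures $T_n$,
$$\liminf_n\ \sup_{|s|\le s_0}E_s\big(\delta_n^2|T_n-\vartheta_n(s)|^2\wedge c\big)\ge\frac{S'^2}{N/(1-\alpha)+C_p/K^2}.\tag{5.10}$$

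5) *Realization by homogeneous kernels.* Fix $n$, $s$ and the procedure $T$. Give the cells of $\mathcal P_j$ independent marks with density $\varpi(\cdot-\iota(s))$. Let $\mathsf v_j(x)$ be the mark of the cell containing $x$, except that $\mathsf v_j(x)=\iota(s)$ if $x$ is an atom of $\mu$. We write $\mathbf E$ for the expectation over these marks. Set
$$q^j(x,\zeta)=L_s\big(x,\mathsf v_j(x);\zeta,\mathsf v_j(x')\big),\qquad Z^j=R_nq^j,\qquad R^j(x;d\zeta)=\frac{q^j(x,\zeta)}{Z^j(x)}R_n(x;d\zeta).$$
By (5.8), if $\beta$ is small enough in terms of $\varepsilon$, then $(R^j,\dots,R^j)\in\mathcal V_n(\varepsilon)$ for all values of the marks.

The partitions separate points. Hence, for any finite set of distinct points, the $\mathsf v_j(x)$ are independent root marks as soon as $j$ is large. We use this three times, with $j\to\infty$.

(i) *For every $x$, $\mathbf E(Z^j(x)-1)^2\to0$.* Put $\bar q(\zeta)=q^j(x,\zeta)-e(x,\mathsf v_j(x);\zeta)$. Then
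$$\mathbf E(Z^j(x)-1)^2=\iint\mathbf E\big(\bar q(\zeta)\bar q(\tilde\zeta)\big)\,R_n(x;d\zeta)R_n(x;d\tilde\zeta).$$
For almost every pair, the points $x,x',\tilde x'$ are distinct and the last two are not atoms of $\mu$. For such a pair and large $j$, the variables $\bar q(\zeta)$ and $\bar q(\tilde\zeta)$ are independent and centred given $\mathsf v_j(x)$. Bounded convergence gives the claim.

(ii) *The law of $U$ and the answers under $R^j$, averaged over the marks, converges in total variation to their law under $P_s$.* Let $x_i$ be the starting point of call $i$, and $\zeta_i=(x'_i,z_i)$ its answer. With respect to the law under $R_n$, the averaged law has density
$$\mathbf E\prod_{i\le nN}\frac{q^j(x_i,\zeta_i)}{Z^j(x_i)} .$$
By (i) and (5.8), this converges boundedly to
$$\mathbf E\prod_{i\le nN}L_s\big(x_i,\mathsf v(x_i);\zeta_i,\mathsf v(x'_i)\big),$$
where distinct points carry independent root marks $\mathsf v$. Almost surely, each $x'_i$ is a new point and is not an atom of $\mu$. The ratio of densities in $L_s$ therefore replaces the law of $\mathsf v(x'_i)$ by that of $\tau(\mathsf v(x_i))+\eta$. So the limit is $z_s$ integrated over the variables $\eta$, which proves the claim.

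(iii) *$\theta_n(R^j,\dots,R^j)\to\vartheta_n(s)$ in probability.* The left side is (5.5) with $\Lambda_l$ replaced by $\prod_{k\le l}q^j(x_{k-1},\zeta_k)/Z^j(x_{k-1})$. By (i), we may replace $Z^j$ by $1$. Let $g$ be $1$ or a component of $f_l$, and consider
$$\Pi_l\Big(g(x_l)\prod_{k\le l}q^j(x_{k-1},\zeta_k)\Big).$$
As in (ii), its expectation tends to $\Pi_l(g(x_l)\Lambda_l(s))$. Two independent paths with law $\Pi_l$ almost surely have no common point, except possibly a starting atom of $\mu$, whose mark is not random. So the products along the two paths are independent for large $j$. By dominated convergence the variance tends to $0$, which proves the claim.

The loss is bounded and Lipschitz in the target. By (ii) and (iii), therefore,
$$\mathbf E\,E_{R^j}\big(\delta_n^2|T-\theta_n(R^j,\dots,R^j)|^2\wedge c\big)\to E_s\big(\delta_n^2|T-\vartheta_n(s)|^2\wedge c\big).$$
The left side is at most the supremum of the risk over the homogeneous families in $\mathcal V_n(\varepsilon)$. This holds for all $n$, $s$ and $T$. Thus (5.10) gives (5.7) for the restricted supremum, and b) follows as in step 3.

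6) *Proof of c).* Let $\varepsilon'_n\to0$ and $R'_n\in\mathcal V_n(\varepsilon'_n)$. Replacing the kernels $R_{n,k}$ by $R'_n$ changes $H^n_kf$ and $\kappa_n^{-1}H'^n_kf$, for $f\in\mathcal C$, by at most $\varepsilon'_n$ times a dominated function. It changes $\pi^n_k$ by $O(\varepsilon'_n)$ in total variation. So (G1) still holds, with the same $H_k$, $H'_k$ and $u$.

The definition of $\hat\theta_n$ does not involve the kernels, except through the calls. By Theorem 4.1-a, its risk at $R'_n$ tends to $E(|Z|^2\wedge c)\le S^2/N$, where $Z$ has law $\mathcal N(0,\Gamma_{\rm opt})$. If c) failed, a diagonal choice would give a sequence $R'_n$ contradicting this. $\square$

## 6 Cases A, B and C

We use the kernels and weights of [7, Sections 5–7]. In Subcases A-1, B-1 and C-1 the diffusion is simulated exactly, and in A-2, B-2 and C-2 by an Euler scheme.

- In Case A, a call returns the state after one unit of time, with $\lceil\sqrt n\rceil$ Euler steps in A-2. The weight is $g(x',y_k)$, and $\delta_n=\sqrt n$.
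- In Case B, a call returns the states $x_1,\dots,x_n$ at the times $i/n$. The weight is the $\mathcal N(0,\sigma\sigma^*)$ density at $y_k-y_{k-1}-\frac1n\sum_ih(x_i)$, and $\delta_n=\sqrt n$.
- In Case C, a call returns the value $(x',z)$ at time $1$ of $(X,Y)$ started from $(x,y_{k-1})$, with $\lceil\delta_n\rceil$ Euler steps in C-2. The weight is $n^{q/(4+q)}\psi(n^{1/(4+q)}(z-y_k))$, where $\psi$ is a bounded centred probability density with a finite third moment. Here $\delta_n=n^{2/(4+q)}$.

We suppose that $\mu$ has moments of all orders and that the observed values have positive density. We also make the following assumptions.

**(A-1)** The functions $a,b$ are Lipschitz and $g$ is bounded. The function $f$ is Borel with polynomial growth.

**(A-2), (C)** The coefficients of the equations are bounded and smooth with bounded derivatives, and the diffusion matrices are uniformly non-degenerate. In A-2, $g$ is bounded. The function $f$ is Borel with polynomial growth.

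**(B)** The functions $a,b,h$ have bounded Lipschitz derivatives, and $\sigma$ is invertible. The function $f$ is differentiable, and both $f$ and $\nabla f$ satisfy a bound of the form $|F(x)-F(y)|\le C|x-y|(1+|x|^C+|y|^C)$.

**Corollary 6.1** *Under these assumptions, take $\theta=\pi_Nf$. Then $\delta_n(\hat\theta_n-\pi_Nf)$ converges in law to $\mathcal N(M,S^2/N)$, where $M$ is the mean found in [7]. Parts a) and c) of Theorem 5.1 hold in all cases. Part b) holds in Cases A and B when $bb^*$ is uniformly non-degenerate.*

**Proof.** Propositions 5.1, 6.1, 6.2 and 7.1 of [7] establish (H1) and (H2) with $f\in\mathcal C'$, and their proofs give $|H^n_kf-H_kf|\le L_kf/\delta_n$ on $\mathcal C$. In Cases A and C, the class $\mathcal C$ consists of all Borel functions with polynomial growth. In Case B, it consists of the functions $F$ satisfying the bound in (B). By the Remark in Section 2, (G2) holds.

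In all cases $\|\psi_{n,k}\|_\infty\le C\kappa_n$. In Cases A and B the kernel does not depend on $k$, and under non-degeneracy the state it returns has a density. $\square$

In Subcase A-1 we have $\theta_n=\pi_Nf$ and $M=0$, so the lower bound concerns the whole error. Exact samplers such as that of [4] enlarge the class of diffusions to which this subcase applies. In the other subcases the bound concerns the fluctuation around $\theta_n$, for the given discretization and smoothing.

## 7 CLT and the number of simulated variables

Let $r_n$ be the number of single variables simulated by the procedure of [7], counted as in Section 8 of that paper. Our procedure makes at most $nN$ calls, with one selection for each call of the main run and $o(n)$ further draws. So it simulates at most $(1+o(1))r_n$ variables. In each case $r_n^{\varkappa}\sim c_N^{\varkappa}\delta_n$, with the following values.

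| Case | A-1 | A-2 | B | C-1 | C-2 |
|---|---|---|---|---|---|
| $\varkappa$ | $1/2$ | $1/3$ | $1/4$ | $2/(4+q)$ | $2/(6+q)$ |
| $c_N$ | $2N$ | $N$ | $N$ | $3N$ | $2N$ |

Corollary 6.1 therefore takes the following form.

**Corollary 7.1** *Under the assumptions of Section 6, $r_n^{\varkappa}(\hat\theta_n-\pi_Nf)$ converges in law to a Gaussian variable with mean $c_N^{\varkappa}M$ and variance*
$$\frac{c_N^{2\varkappa}}N\Big(\sum_{k=1}^N\pi_{k-1}\sigma_k\Big)^2 .$$

**Remarks:** 1) In Subcase A-1 this variance is $2S^2$, against $2N\Gamma$ for the procedure of [7]. If $\pi_{k-1}\sigma_k$ decreases geometrically in $N-k$, uniformly in $N$, the first quantity is bounded in $N$. The second grows at least linearly when $\Gamma$ stays away from $0$.

2) The pilot run supplies the consistent estimator $\hat S_n$ of $S$. When $M=0$ and $S>0$, asymptotic confidence intervals for $\pi_Nf$ therefore require no further simulation.
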